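# The Price of Hard Budget Constraints in Long-term Average Stochastic Control Problems

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A controlled Markov process consumes several resources, and its consumption over each period of length $T$ must not exceed $\lambda T$ almost surely. The model is a controlled martingale problem on compact spaces that has an action of zero consumption and satisfies a uniform ergodicity condition. For almost every $\lambda$, the optimal long-term average cost is shown to exceed the value of the soft-constrained linear program by at most $(\kappa+o(1))T^{-1}\log T$. Here $\kappa=\frac12\min\operatorname{tr}(H\Sigma)$, where, once unpriced constraints are deleted, $H$ is the Hessian of the program's value and $\Sigma$ ranges over the asymptotic covariances of consumption under its optimal measures. The bound is exact when $H$ is nonsingular or zero, and hence for almost every budget when there is one resource. An example shows that the restriction on $H$ cannot be dropped. The upper bound is attained by strict controls with no convexity assumption, and the lower bound holds for all relaxed controls.**

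## I. Introduction

This paper studies a long-term average control problem whose budgets must be met on every sample path, with the aim of finding exactly what that requirement costs. A process $X$ with state space $E$ is steered by actions from a space $U$. It incurs cost at rate $c(x,u)$ and consumes $m$ resources, $Z(t)\in\mathbb R^m_+$ being the amount used by time $t$. The criterion is

$$\limsup_{t\to\infty}\,t^{-1}\,\mathbb E\int_0^t c(X(s),u(s))\,ds. \tag{1}$$

A soft budget asks only that $\limsup t^{-1}\mathbb EZ(t)\le\lambda$. The problem is then equivalent to a linear program over measures on $E\times U$ (see [8], [15]), whose value we denote by $V(\lambda)$. Dufour and Stockbridge [8] combined this program with the convexity condition of Haussmann and Lepeltier [13] to obtain strict optimal controls. They admit hard constraints by letting the cost be infinite, which restricts the current state and action. On the original state space, this device cannot express a budget that is granted for a period of length $T$ and may never be overspent:

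$$Z((k+1)T)-Z(kT)\le\lambda T\quad\text{a.s.},\qquad k=0,1,\dots \tag{2}$$

Let $V_T(\lambda)$ be the infimum of (1) subject to (2). Our main result is the expansion

$$V_T(\lambda)=V(\lambda)+\kappa\,\frac{\log T}{T}+o\Big(\frac{\log T}{T}\Big),\qquad \kappa=\tfrac12\min_\mu\operatorname{tr}\big(H\,\Sigma(\mu)\big). \tag{3}$$

To compute $\kappa$, one first deletes the constraints whose Lagrange multiplier is zero. Then $H$ is the Hessian of the value of the remaining program, $\mu$ ranges over its optimal measures, and $\Sigma(\mu)$ is the asymptotic covariance of $Z$ under $\mu$.

We assume that $E$ and $U$ are compact, that some action consumes nothing, and that the dynamics are uniformly ergodic (Conditions 1.1–1.3). The inequality "$\le$" in (3) then holds for almost every $\lambda$. Equality holds at these budgets if $H$ is nonsingular or zero. No smoothness of $V$ and no uniqueness of $\mu$ are assumed.

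Ross and Varadarajan [21] studied almost sure constraints on the limiting average for finite chains. Logarithmic losses from finite budgets are known mainly in models with independent arrivals, where the only state is the inventory.

- Lueker [16] found the order $\log T$ for the online knapsack problem, and Bray [5] found it for online linear programs, both relative to the hindsight optimum.
- In dynamic pricing, Jasin [14] proved a logarithmic upper bound, and Wang and Wang [23] proved a lower bound of the same order for one product. The survey [4] unifies many such upper bounds.
- The exact coefficient is available in some special models [9], [11].
- Degenerate budgets behave differently [6], [24]. At a corner of $V$ the loss per period can be of order $\sqrt T$, so an exceptional set is unavoidable.

Recently Chen [7] obtained bounded regret, under regularity assumptions, for an allocation model with an endogenous Markov state. We know of no earlier identification of the logarithmic coefficient for general controlled dynamics.

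The heuristic behind (3) is short. A fluctuation that occurs with time $\tau$ remaining must be offset during that time, which costs $\operatorname{tr}(H\Sigma)/(2\tau)$ per unit time. A controlled state creates two difficulties. The controller can alter the fluctuations themselves, so a lower bound must show that they cannot be suppressed cheaply. Also, each change of policy starts a transient, and a bounded cost per change would be as large as the term being computed.

Several ingredients of the proof are classical. The upper bound uses re-solving with the remaining budget per unit time [4], [14] and time sharing between policies [1]. The lower bound uses a martingale of multipliers, in the spirit of [19]. Both use martingale approximation [12]. Selecting a policy of least variance among the average-optimal ones goes back to Mandl [17].

Section I-A specifies the model and Section I-B collects the facts needed about the linear program. Section II states and proves the expansion. Section III verifies the conditions for chains, jump processes and diffusions with jumps and regime switching, and computes $\kappa$ in examples.

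### A. Formulation

Let $E$ and $U$ be compact metric spaces. We write $\|\cdot\|$ for the supremum norm and $\mu(f)$ for $\int f\,d\mu$. Inequalities between vectors hold coordinatewise. The function $F=(F_1,\dots,F_m)$ gives the mean rate of consumption.

**Dynamics.** The data satisfy the following condition.

*Condition 1.1:*

(i) $\mathscr D\subset C(E)$ is an algebra that contains the constants and separates points. The operator $A:\mathscr D\to C(E\times U)$ is linear and $A1=0$.

(ii) $c$ and $F$ are continuous, $F\ge0$, and $F(\cdot,u_0)=0$ for some $u_0\in U$.

(iii) $\Gamma:\mathscr D\times\mathbb R^m\to C(E\times U)$ is a nonnegative quadratic form at each $(x,u)$, and $\Gamma(f,0)=Af^2-2fAf$.

Given a $\mathscr P(U)$-valued process $\Lambda$, we abbreviate $\int_t^{t'}\int_U\varphi(X(s),u)\Lambda_s(du)\,ds$ to $\int_t^{t'}\varphi$. Fix a constant $\bar z$. A *solution* is a progressively measurable triple $(X,Z,\Lambda)$ on a filtered probability space with the following properties. The pair $(X,Z)$ is càdlàg. The process $Z$ starts at $0$, is nondecreasing, and has jumps bounded by $\bar z$. For $f\in\mathscr D$ and $e\in\mathbb R^m$,

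$$M^{f,e}(t)=f(X(t))-f(X(0))+e\cdot Z(t)-\int_0^t(Af+e\cdot F)$$

is a martingale with predictable quadratic variation $\int_0^t\Gamma(f,e)$. The initial distribution is unrestricted.

*Condition 1.2:* For each $u\in U$ there are laws $P_{x,u}$, Borel in $x$, of solutions with $X(0)=x$ and $\Lambda\equiv\delta_u$.

A *step control* on a bounded interval changes the action at finitely many stopping times. It selects each action from a finite set, as a Borel function of the past of $(X,Z)$. Concatenating the laws $P_{x,u}$ gives a solution from every initial state. Such controls are strict and use no randomization.

**Ergodicity.** We express uniform ergodicity through the Bellman equation.

*Condition 1.3:* There are a constant $K$ and a dense linear subspace $\mathscr C\subset C(E\times U)$ containing $c,F_1,\dots,F_m$ with the following property. To each $f\in\mathscr C$ correspond $g(f)\in\mathbb R$ and $h_f\in\mathscr D$ such that

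$$\psi_f:=f+Ah_f-g(f)\quad\text{satisfies}\quad\min_u\psi_f(x,u)=0\quad\text{for all }x,$$

and $\|h_f-h_{f'}\|\le K\|f-f'\|$ for $f,f'\in\mathscr C$.

For $f=c+p\cdot F$ we write $g_p$, $h_p$ and $\psi_p$. Conditions 1.1–1.3 are in force through Section II.

*Remark 1.4:* The budgets of [8] correspond to $Z(t)=\int_0^tF$ and $\Gamma(f,e)=\Gamma(f,0)$. The requirement on the quadratic variation is then automatic. The general form also allows consumption in lumps.

### B. The Linear Program and Its Multipliers

Let $\mathscr G=\{\mu\in\mathscr P(E\times U):\mu(Af)=0\text{ for all }f\in\mathscr D\}$, a compact convex set. Put

$$V(\lambda)=\min\{\mu(c):\mu\in\mathscr G,\ \mu(F)\le\lambda\}, \tag{4}$$

and let $\mathscr O(\lambda)$ be the set of minimizers. The next lemma applies equally when some of the constraints are deleted.

*Lemma 1.5:*

(a) For $f\in\mathscr C$ and $L,\varepsilon>0$, some step control satisfies $\mathbb E[\int_t^L\psi_f\mid\mathscr F_t]\le\varepsilon$ for all $t\le L$ and all initial states.

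(b) $g(f)=\min_{\mu\in\mathscr G}\mu(f)$.

(c) $V$ is finite, convex and nonincreasing on $\mathbb R^m_+$, and $g_p=\min_{\lambda\ge0}\{V(\lambda)+p\cdot\lambda\}$ for $p\ge0$. Suppose $\lambda\in(0,\infty)^m$ and $-p\in\partial V(\lambda)$. Then $p\ge0$, this minimum is attained at $\lambda$, and every $\mu\in\mathscr O(\lambda)$ satisfies $\mu(\psi_p)=0$ and $p\cdot(\lambda-\mu(F))=0$.

*Proof:* (a) Given $\varepsilon'>0$, choose a Borel map $v:E\to U$ of finite range with $\psi_f(x,v(x))\le\varepsilon'$. For each $u$ in that range, use the Stone–Weierstrass theorem to choose $\varphi_u\in\mathscr D$ within $\varepsilon'$ of $\psi_f(\cdot,u)$. Under $P_{x,u}$ with $u=v(x)$,

$$\mathbb E\,\psi_f(X(t),u)\le3\varepsilon'+t\|A\varphi_u\|.$$

Apply $v$ at the points of a grid of mesh $\Delta$ and hold the action in between. The conditional expectation in (a) is then at most $\Delta\|\psi_f\|+L(3\varepsilon'+\Delta\max_u\|A\varphi_u\|)$.

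(b) For $\mu\in\mathscr G$ we have $\mu(f)-g(f)=\mu(\psi_f)\ge0$. As $L\to\infty$, any weak limit of the normalized expected occupation measures from (a) lies in $\mathscr G$ and gives equality.

(c) The action $u_0$ similarly yields $\mu\in\mathscr G$ with $\mu(F)=0$, so $V$ is finite. Convexity and monotonicity are clear. The quantity $\mu(c+p\cdot F)$ is at least $V(\mu(F))+p\cdot\mu(F)$ on $\mathscr G$, and at most $V(\lambda)+p\cdot\lambda$ on $\mathscr O(\lambda)$. This gives the formula for $g_p$. If $-p\in\partial V(\lambda)$, the minimum is attained at $\lambda$, which forces equality in the second bound. ∎

## II. The Cost of Hard Constraints

We begin by showing that a strict control can imitate an optimal measure with bounded bias. No convexity of the model is needed for this.

*Lemma 2.1:* Let $W\in\mathscr C$, $p\in\mathbb R^m$ and $L\ge1$, and let $\mu\in\mathscr G$ satisfy $\mu(\psi_p)=0$. There are a step control on $[0,L]$ and a deterministic step function $t\mapsto\mu_t\in\mathscr G$ such that the following hold from every initial state. First, $\mathbb E\int_0^L\psi_p\le1/L$. Second, for each component $\varphi$ of $\Phi=(c,F,W)$ and all $t\le t'\le L$,

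$$\Big|\int_0^L\mu_s(\varphi)\,ds-L\mu(\varphi)\Big|\le1,\qquad\Big|\mathbb E\Big[\int_t^{t'}\big(\varphi-\mu_s(\varphi)\big)\,\Big|\,\mathscr F_t\Big]\Big|\le(m+3)(2K\|\varphi\|+1). \tag{5}$$

Third, $N=Z(L)-L\mu(F)$ satisfies $|\mathbb EN|\le C$ and $\mathbb E|N|^4\le CL^2$, where $C$ depends only on the model.

*Proof:* By Lemma 1.5(b), $\gamma(\ell)=g(\ell\cdot\Phi)$ is concave on $\mathbb R^{m+2}$. Its supergradients at $\ell$ are the vectors $\mu'(\Phi)$ with $\mu'\in\mathscr G$ minimizing $\mu'(\ell\cdot\Phi)$. In particular, $\mu(\Phi)$ is a supergradient at $\ell_0=(1,p,0)$.

Every supergradient at $\ell_0$ is a convex combination of limits of gradients at nearby points [18, Theorem 25.6]. By Carathéodory's theorem there are therefore points $\ell_1,\dots,\ell_{m+3}$, as close to $\ell_0$ as we wish, and weights $\theta_i$ with two properties. The gradient $\nabla\gamma(\ell_i)=\mu^i(\Phi)$ exists, with $\mu^i\in\mathscr G$, and $|\sum_i\theta_i\mu^i(\Phi)-\mu(\Phi)|\le1/L$.

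Divide $[0,L]$ into intervals of lengths $\theta_iL$. On the $i$th, set $\mu_t=\mu^i$ and use Lemma 1.5(a) for $f_i=\ell_i\cdot\Phi$ with a tolerance $\varepsilon$. Since $\psi_{f_i+a\varphi}\ge0$ and $\gamma$ is differentiable at $\ell_i$,

$$a\big(\varphi-\mu^i(\varphi)\big)+A(h_{f_i+a\varphi}-h_{f_i})+\psi_{f_i}\ge-o(|a|),\qquad a\to0.$$

Integrate over a subinterval of the $i$th interval and use both signs of $a$. The conditional expectation in (5) over that subinterval is at most $2K\|\varphi\|+\varepsilon/|a|+L\,o(1)$ in modulus. Choosing $a$ and then $\varepsilon$ small, and summing over $i$, gives (5).

The expected integral of $\psi_p-\psi_{f_i}$ over the $i$th interval is at most $2(L+K)\|(\ell_0-\ell_i)\cdot\Phi\|$. The first assertion follows if the $\ell_i$ are close enough to $\ell_0$ and $\varepsilon$ is small.

For a bounded progressive process $a(\cdot)$ and $S(t)=\int_0^ta(s)\,ds$,

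$$\begin{aligned}\mathbb ES(t)^2&=2\,\mathbb E\int_0^ta(s)\,\mathbb E[S(t)-S(s)\mid\mathscr F_s]\,ds,\\ \mathbb ES(L)^4&=12\,\mathbb E\int_0^LS(s)^2a(s)\,\mathbb E[S(L)-S(s)\mid\mathscr F_s]\,ds.\end{aligned} \tag{6}$$

Take $a=F_i-\mu_s(F_i)$. Then (5) gives $\mathbb ES(t)^2\le Ct$, and hence $\mathbb ES(L)^4\le CL^2$. The martingale $Z-\int F$ has bounded jumps and a bounded rate of quadratic variation, so the Burkholder–Rosenthal inequality bounds its fourth moment by $CL^2$. The third assertion follows. ∎

We now describe the budgets to which the theorem applies. For $I\subset\{1,\dots,m\}$, let $V_I$ and $\mathscr O_I$ refer to (4) with only the constraints in $I$ retained.

*Condition 2.2:* The budget $\lambda$ lies in $(0,\infty)^m$, and the following hold for some $I$, possibly empty.

(i) Some $\mu_0\in\mathscr O_I(\lambda_I)$ has $\mu_0(F_i)<\lambda_i$ for all $i\notin I$.

(ii) There are $p\in(0,\infty)^I$ and a positive semidefinite matrix $H$ such that, as $r\to0$,

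$$D(r):=V_I(\lambda_I+r)-V_I(\lambda_I)+p\cdot r=\tfrac12r^\top Hr+o(|r|^2),$$

and all elements of $\partial V_I(\lambda_I+r)$ are within $o(|r|)$ of $-p+Hr$.

(iii) For each $f\in C(E\times U)$, the function $m_f(\lambda')=\min\{\mu(f):\mu\in\mathscr O_I(\lambda')\}$ is approximately continuous at $\lambda_I$.

Part (i) gives $V(\lambda)=V_I(\lambda_I)$. By Lemma 1.5(c), $I$ is the set of constraints with a positive multiplier. We call these constraints *priced*.

*Lemma 2.3:* Condition 2.2 holds for Lebesgue almost every $\lambda\in(0,\infty)^m$. Part (iii) is automatic if $\mathscr O_I(\lambda_I)$ is a singleton.

*Proof:* Fix $I$. The expansions in (ii) hold almost everywhere by Alexandrov's theorem [20, Theorems 13.2 and 13.51].

Since $V_I$ is continuous on the open orthant, $\mathscr O_I$ has closed graph there. Thus $m_f$ is lower semicontinuous, and it is continuous wherever $\mathscr O_I$ is a singleton. A measurable function is approximately continuous almost everywhere. Because $|m_f-m_{f'}|\le\|f-f'\|$, countably many $f$ suffice to give (iii).

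Now let $V$ be differentiable at $\lambda$ and take $I=\{i:\partial_iV(\lambda)<0\}$. The subgradient inequality shows that $V_I(\lambda_I)=V(\lambda)$ and that $\nabla_IV(\lambda)\in\partial V_I(\lambda_I)$. So $p$ is positive, and $\lambda_{I^c}$ lies in the convex set $\{\mu(F_{I^c}):\mu\in\mathscr O_I(\lambda_I)\}+\mathbb R_+^{I^c}$. Part (i) holds in the interior of this set, and its boundary is null. Apply Fubini's theorem for each of the finitely many $I$. ∎

Fix $\lambda$ satisfying Condition 2.2. For the rest of this section, $F$, $Z$, $\lambda$, $V$ and $\mathscr O$ refer to the priced coordinates unless stated otherwise. Put

$$\psi=\psi_p,\qquad Y(t)=\lambda t-Z(t),\qquad k_q=h_{p+q}-h_p,\qquad\rho(q)=g_p+\lambda\cdot q-g_{p+q}.$$

Since $g_p=V(\lambda)+p\cdot\lambda$, every solution and bounded stopping time $\sigma$ satisfy

$$\Big|\,\mathbb E\int_0^\sigma\big(c-V(\lambda)\big)-\mathbb E\int_0^\sigma\psi-p\cdot\mathbb EY(\sigma)\Big|\le2\|h_p\|. \tag{7}$$

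The definitions also give

$$0\le\psi_{p+q}=\psi+Ak_q+q\cdot(F-\lambda)+\rho(q),\qquad\|k_q\|\le C|q|. \tag{8}$$

By Lemma 1.5(c), for small $q$,

$$\rho(q)=\max_{r\ge-\lambda}\{-q\cdot r-D(r)\}, \tag{9}$$

and the maximum is attained at $r$ whenever $-(p+q)\in\partial V(\lambda+r)$. For small $r$ all multipliers at $\lambda+r$ are positive, so $\mu(F)=\lambda+r$ on $\mathscr O(\lambda+r)$.

Next we define the covariance in (3). Let $\mu\in\mathscr O(\lambda)$ and $e\in\mathbb R^I$. Suppose a uniformly bounded sequence $G_n\in\mathscr D$ has $AG_n+e\cdot(F-\lambda)\to0$ in $L^1(\mu)$. We then set

$$e^\top\Sigma(\mu)e=\lim_n\mu\big(\Gamma(G_n,e)\big).$$

The limit exists and does not depend on the sequence, because $\mu(\Gamma(\cdot))^{1/2}$ is a seminorm and

$$\mu\big(\Gamma(G-G',0)\big)=-2\mu\big((G-G')A(G-G')\big)\le2\|G-G'\|\,\mu\big(|A(G-G')|\big). \tag{10}$$

When $AG+e\cdot(F-\lambda)=0$ holds $\mu$-a.e. for some $G\in\mathscr D$, this is the usual asymptotic variance of $e\cdot Z$ under a stationary solution with occupation measure $\mu$.

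Let $e_j$, $j\in I$, be the columns of $H^{1/2}$, and put $\operatorname{tr}(H\Sigma(\mu))=\sum_je_j^\top\Sigma(\mu)e_j$. The next lemma shows that the required sequences always exist in these directions.

*Lemma 2.4:* The function $\operatorname{tr}(H\Sigma(\mu))$ is well defined and continuous on $\mathscr O(\lambda)$. There is a constant $C_0$ with the following property. For every $\eta>0$ there are $G_j\in\mathscr D$ with $\|G_j\|\le C_0$ such that the functions

$$R_j=AG_j+e_j\cdot(F-\lambda),\qquad R=\sum_j|R_j|,\qquad w=\sum_j\Gamma(G_j,e_j)$$

satisfy $\mu(R)\le\eta$ and $|\mu(w)-\operatorname{tr}(H\Sigma(\mu))|\le\eta$ for all $\mu\in\mathscr O(\lambda)$.

*Proof:* Write $e_j=Hy$ and choose $q$ with $-(p+q)\in\partial V(\lambda-\varepsilon y)$. Then $q=\varepsilon e_j+o(\varepsilon)$, and $\rho(q)=O(\varepsilon^2)$ by (9). The functions $G^\varepsilon=k_q/\varepsilon$ are uniformly bounded, and (8) gives

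$$AG^\varepsilon+\varepsilon^{-1}q\cdot(F-\lambda)=\varepsilon^{-1}\big(\psi_{p+q}-\psi-\rho(q)\big).$$

For $\mu\in\mathscr O(\lambda)$ we have $\mu(\psi)=0$ and $\mu(\psi_{p+q})=\rho(q)$. Both functions are nonnegative, so the right side is $O(\varepsilon)$ in $L^1(\mu)$, uniformly in $\mu$. Hence $AG^\varepsilon+e_j\cdot(F-\lambda)\to0$ in the same sense. By (10), the continuous functions $\mu\mapsto\mu(\Gamma(G^\varepsilon,e_j))^{1/2}$ converge uniformly on $\mathscr O(\lambda)$. ∎

We may therefore define

$$\kappa=\tfrac12\min_{\mu\in\mathscr O(\lambda)}\operatorname{tr}\big(H\Sigma(\mu)\big).$$

Call a solution *feasible* if $Z_i(T)\le\lambda_iT$ a.s. for all $m$ resources, priced or not. Let $J_T^-$ be the infimum of $\mathbb E\int_0^Tc$ over feasible solutions. Let $J_T^+$ be the infimum of $\sup_x\mathbb E_x\int_0^Tc$ over step controls that are feasible from every initial state $x$. Treating each period separately shows that

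$$J_T^-\le TV_T(\lambda)\le J_T^+.$$

**Theorem 2.5:** Assume Conditions 1.1–1.3, and let $\lambda$ satisfy Condition 2.2, as almost every budget does. Then, as $T\to\infty$,

$$TV(\lambda)-O(1)\le J_T^-\le J_T^+\le TV(\lambda)+\kappa\log T+o(\log T). \tag{11}$$

If $H$ is nonsingular or zero, then

$$J_T^\pm=TV(\lambda)+\kappa\log T+o(\log T), \tag{12}$$

and (3) holds. In particular, (3) holds at almost every budget at which at most one constraint is priced.

The proof rests on two estimates for a single block of time, one for each direction.

*Lemma 2.6:* For every $\eta>0$ there are a constant $C$ and a set $\mathscr R\subset\mathbb R^I$, containing $0$ and of density one at $0$, with the following property. For $r\in\mathscr R$ and $L\ge1$, some step control on $[0,L]$ gives, from every initial state and with $N=Z(L)-(\lambda+r)L$,

$$|\mathbb EN|\le C,\qquad\mathbb E|N|^4\le CL^2,\qquad\mathbb E\,N^\top HN\le(2\kappa+\eta)L+C,$$

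$$\mathbb E\int_0^L\psi\le LD(r)+C|r|+1/L.$$

*Proof:* In this proof $\eta<1$, and only constants written $C_\eta$ depend on $\eta$. Take $G_j$, $R$ and $w$ from Lemma 2.4, and choose $W\in\mathscr C$ with

$$w+\eta^{-1/2}R\le W\le w+\eta^{-1/2}R+\eta.$$

Then $m_W(\lambda)\le2\kappa+3\sqrt\eta$. Let $\mathscr R$ consist of the sufficiently small $r$ with $m_W(\lambda+r)\le2\kappa+4\sqrt\eta$. It has density one at $0$ by Condition 2.2(iii).

For $r\in\mathscr R$, take $\mu\in\mathscr O(\lambda+r)$ attaining $m_W(\lambda+r)$. Take $q$ with $-(p+q)\in\partial V(\lambda+r)$, so that $|q|\le C|r|$. Apply Lemma 2.1 to $\mu$, $W$ and the price $p+q$, extended by zeros outside $I$. This gives the first two bounds. By (8) and (9),

$$\mathbb E\int_0^L\psi\le1/L+C|q|-L\,q\cdot r-L\rho(q)=1/L+C|q|+LD(r).$$

It remains to bound the variance. Since $\mu_s(AG_j)=0$,

$$e_j\cdot N=M^{G_j,e_j}(L)+S_j+O(1),\qquad S_j=\int_0^L\big(R_j-\mu_s(R_j)\big).$$

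By (5), both $\mathbb E\int_0^LW$ and $\int_0^L\mu_s(W)\,ds$ are at most $Q:=(2\kappa+4\sqrt\eta)L+C_\eta$. Thus $\sum_j\mathbb EM^{G_j,e_j}(L)^2\le Q$.

The conditional integrals of $R_j-\mu_s(R_j)$ are bounded independently of $\eta$. This follows from (5) for $F$ and from $\|G_j\|\le C_0$. Hence (6) gives

$$\mathbb ES_j^2\le C\,\mathbb E\int_0^L\big(R+\mu_s(R)\big)\le C\sqrt\eta\,Q.$$

It follows that $\mathbb E\,N^\top HN\le(2\kappa+C\eta^{1/4})L+C_\eta$. Since $\eta$ was arbitrary, the lemma is proved. ∎

The second estimate says that a controller who spends little on $\psi$ cannot suppress the fluctuations of consumption.

*Lemma 2.7:* Suppose $H$ is nonsingular. For every $\eta>0$ there are $b,\beta,L_0>0$ with the following property. If $L\ge L_0$ and a solution has $\mathbb E\int_t^{t+L}\psi\le\beta^2$, then there is an $\mathscr F_{t+L}$-measurable vector $\chi$ with $|\chi|\le b\sqrt L$, $\mathbb E[\chi\mid\mathscr F_t]=0$ and

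$$\mathbb E\Big[\chi\cdot H^{1/2}\big(Y(t+L)-Y(t)\big)-\tfrac12|\chi|^2\Big]\ge(\kappa-\eta)L.$$

*Proof:* We may take $t=0$ and $\eta,\beta\le1$. Constants $C$ below do not depend on $\eta$, $\beta$, $L$ or the solution. Since $D$ is convex and $H$ is nonsingular, the maximizer in (9) is $O(|q|)$. Therefore

$$\rho(q)=\tfrac12q^\top H^{-1}q+o(|q|^2). \tag{13}$$

If $\mu\in\mathscr G$ and $\mu(\psi)=0$, then (8) gives $q\cdot(\mu(F)-\lambda)+\rho(q)\ge0$ for all $q$. By (13), $\mu(F)=\lambda$, and so $\mu\in\mathscr O(\lambda)$. Consequently, as $L\to\infty$, all weak limits of the normalized expected occupation measures of the solutions under consideration lie in $\mathscr O(\lambda)$. With $G_j$, $R$ and $w$ from Lemma 2.4, we obtain for large $L$

$$\mathbb E\int_0^LR\le2\eta L,\qquad\mathbb E|M|^2=\mathbb E\int_0^Lw\ge(2\kappa-2\eta)L, \tag{14}$$

where $M_j=M^{G_j,e_j}(L)$.

To compare $M$ with consumption on the scale $\sqrt L$, we use a finer corrector. Put $\varepsilon=\beta/\sqrt L$, $q=\varepsilon e_j$ and $G'_j=k_q/\varepsilon$, so that $\|G_j'\|\le C$. Adding (8) for $q$ and for $-q$ gives

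$$\mathbb E\int_0^L\psi_{p+q}\le2\beta^2+C\varepsilon+C\varepsilon^2L.$$

Now $R'_j:=AG'_j+e_j\cdot(F-\lambda)$ equals $(\psi_{p+q}-\psi-\rho(q))/\varepsilon$. Hence $\mathbb E\int_0^L|R'_j|\le C\beta\sqrt L+C$. With $M'_j=M^{G'_j,e_j}(L)$ and $\xi=H^{1/2}Y(L)$, this yields

$$\mathbb E|\xi+M'|\le C\beta\sqrt L+C. \tag{15}$$

The function $\varphi=G'_j-G_j$ is bounded by $C$, and $A\varphi=R'_j-R_j$. So for large $L$,

$$\mathbb E(M'_j-M_j)^2=\mathbb E\int_0^L(A\varphi^2-2\varphi A\varphi)\le C+C\,\mathbb E\int_0^L\big(|R'_j|+R\big)\le C\eta L. \tag{16}$$

The functions $G_j$ are fixed, so $\mathbb E|M|^4\le C_\eta L^2$. We can therefore choose $b$, depending only on $\eta$, such that $\hat M=M\,1_{\{|M|\le b\sqrt L/2\}}$ has $\mathbb E|M-\hat M|^2\le\eta L$. Set $\chi=\mathbb E[\hat M\mid\mathscr F_0]-\hat M$. Then $\mathbb E|\chi+M|^2\le\eta L$. Consider the identity

$$\chi\cdot\xi-\tfrac12|\chi|^2=\tfrac12|M'|^2-\tfrac12|\chi+M'|^2+\chi\cdot(\xi+M').$$

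By (14) and (16), the first two terms on the right have total expectation at least $(\kappa-C\sqrt\eta)L$. By (15), the last has expectation at least $-\eta L$, once $\beta$ is small and then $L_0$ is large. Since $\eta$ was arbitrary, the lemma follows. ∎

*Proof of Theorem 2.5:* A feasible solution has $Y(T)\ge0$, so (7) gives the first inequality in (11). If $H=0$ then $\kappa=0$, and (12) follows from (11). Steps 1–3 prove the upper bound, and Step 4 proves the lower bound for nonsingular $H$.

*Step 1: the control.* Fix $\eta>0$ and $\delta\in(0,\frac12)$, and take $\mathscr R$ from Lemma 2.6. A small $\varepsilon\le\frac14$ and then a large $\tau_*\ge1/\delta$ will be chosen below. Given $\varepsilon$, take $r_0>0$ so small that

- $r_0<\lambda_i/2$ for all $i\in I$;
- $D(r)\le\frac12r^\top Hr+\varepsilon|r|^2$ for $|r|\le2r_0$;
- every $r$ with $|r|\le r_0$ is within $\varepsilon|r|$ of a point of $\mathscr R$.

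The last requirement can be met because $\mathscr R$ has density one at $0$.

With $\mu_0$ from Condition 2.2(i), fix $\vartheta\in(0,1)$ such that $\mu_0(F_i)+\vartheta\|F_i\|<\lambda_i$ for every unpriced $i$. Put

$$\tau_n=\vartheta(1-\delta)^nT,\qquad t_n=T-\tau_n,\qquad Y_n=Y(t_n).$$

On $[0,t_0]$ use Lemma 2.1 for $\mu_0$, with $p$ extended by zeros. Let $\nu$ be the first $n\ge0$ with $\tau_n\le\tau_*$ or $|Y_n|>r_0\tau_n$. For $n<\nu$, choose $r_n\in\mathscr R$, as a Borel function of $Y_n$ with finite range, such that $|r_n|\le2r_0$ and

$$|r_n-Y_n/\tau_n|\le\varepsilon\big(|Y_n|/\tau_n+\tau_n^{-1/2}\big).$$

On $[t_n,t_{n+1}]$ use Lemma 2.6 with $r=r_n$ and $L=\delta\tau_n$. Writing $N_n$ for the resulting vector $N$, we have

$$Y_{n+1}=(1-\delta)Y_n-N_n-\zeta_n,\qquad|\zeta_n|\le\varepsilon\delta\big(|Y_n|+\sqrt{\tau_n}\big), \tag{17}$$

where $\zeta_n$ is $\mathscr F_{t_n}$-measurable.

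*Step 2: its cost.* In this step $C$ may depend on $\eta$, $\delta$ and $\vartheta$, but not on $\varepsilon$, $r_0$, $\tau_*$, $T$ or the initial state. Let $y_n$ be the $L^4$ norm of $\tau_n^{-1/2}Y_n1_{\{\nu\ge n\}}$. Lemma 2.1 gives $y_0\le C$, and (17) gives

$$y_{n+1}\le\frac{1-3\delta/4}{\sqrt{1-\delta}}\,y_n+C.$$

The ratio is less than one, so $y_n\le C$ for all $n$.

Next put $v_n=\tau_n^{-1}\mathbb E[Y_n^\top HY_n;\nu\ge n]$. Expanding the square in (17) and using Lemma 2.6,

$$(1-\delta)v_{n+1}\le(1-\delta)^2v_n+(2\kappa+\eta)\delta+C\big(\varepsilon+\tau_*^{-1/2}\big).$$

The last bound of that lemma gives

$$\mathbb E\Big[\int_{t_n}^{t_{n+1}}\psi\,;\ \nu>n\Big]\le\tfrac12\delta v_n+C\big(\varepsilon+\tau_*^{-1/2}\big).$$

Choose $\varepsilon$ and $\tau_*$ so that both error terms are at most $\eta\delta$. Then $v_n\le(1-\delta)^nv_0+(2\kappa+2\eta)/(1-\delta)$. There are at most $1+\delta^{-1}\log T$ blocks, so

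$$\mathbb E\int_0^{t_\nu}\psi\le\Big(\frac{\kappa+\eta}{1-\delta}+\eta\Big)\log T+O(1). \tag{18}$$

If $\tau_n>\tau_*$, then on $\{\nu=n\}$ the sum $\tau_n+|Y_n|$ is at most a fixed multiple of $|Y_n|^4/\tau_n^3$. The expectation of the latter on this event is $O(1/\tau_n)$, which is summable over such $n$. The first index with $\tau_n\le\tau_*$ contributes $O(1)$. Hence $\mathbb E[\tau_\nu+|Y_\nu|]=O(1)$. By (7), $\mathbb E\int_0^{t_\nu}c-TV(\lambda)$ also obeys the bound (18).

*Step 3: feasibility.* Let $\sigma$ be the minimum of $t_\nu$ and the first time that $Z_i\ge\lambda_iT-\bar z$ for one of the $m$ resources. From time $\sigma$ on, use $u_0$. For large $T$ this is a feasible step control. Its cost is at most $\mathbb E\int_0^{t_\nu}c+2\|c\|\,\mathbb E(T-\sigma)$, with both expectations computed under the control of Step 1.

By the choice of $\vartheta$, Lemma 2.1 and Chebyshev's inequality, an unpriced resource reaches its threshold with probability $O(1/T)$. For priced $i$ and $n<\nu$,

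$$Z_i(t_n)\le\lambda_iT-(\lambda_i-r_0)\tau_n<\lambda_iT-\bar z,$$

provided $\tau_*$ is large. So, outside an event of probability $O(1/T)$, we have $T-\sigma\le\tau_{\nu-1}$, with the convention $\tau_{-1}=T$. Since $\tau_{\nu-1}/\tau_\nu$ is bounded, $\mathbb E(T-\sigma)=O(1)$. Letting $\eta,\delta\to0$ proves (11).

*Step 4: the lower bound.* Let $H$ be nonsingular. We may assume $\kappa>0$. Fix $\eta\in(0,\kappa)$ and take $b,\beta,L_0$ from Lemma 2.7. Fix small $\delta,\varepsilon>0$, and then a large $\tau_*\ge L_0/\delta$. For a feasible solution put

$$\Psi=\mathbb E\int_0^T\psi+p\cdot\mathbb EY(T).$$

By (7), it suffices to bound $\Psi$ from below.

Now let $\tau_n=(1-\delta)^nT$, and let $n_*$ be the first $n$ with $\tau_n\le\tau_*$. Put $t_n=T-\tau_n$ for $n\le n_*$, $t_{n_*+1}=T$, and $\xi_n=H^{1/2}Y(t_n)$. Call $n<n_*$ *good* if $\mathbb E\int_{t_n}^{t_{n+1}}\psi\le\beta^2$. At most $\Psi/\beta^2$ indices fail to be good. Take $\chi_n$ from Lemma 2.7 when $n$ is good, and $\chi_n=0$ otherwise. Define the martingale

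$$a_n=-\sum_{k<n}\chi_k/\tau_k,\qquad0\le n\le n_*.$$

For $n\ge1$ we have $|a_n|\le C\tau_{n-1}^{-1/2}$, with $C$ depending only on $b$ and $\delta$. Thus $\sum_n|a_n|=O(1)$. For large $\tau_*$ we also have $p+H^{1/2}a_n\ge0$, and (13) gives $\rho(H^{1/2}a_n)\le(\frac12+\varepsilon)|a_n|^2$.

Integrating (8) gives

$$q\cdot\mathbb E\big[Y(t_{n+1})-Y(t_n)\,\big|\,\mathscr F_{t_n}\big]\le\mathbb E\Big[\int_{t_n}^{t_{n+1}}\psi\,\Big|\,\mathscr F_{t_n}\Big]+(t_{n+1}-t_n)\rho(q)+C|q|.$$

By continuity this holds almost surely for all $q$ at once. We may therefore take $q=H^{1/2}a_n$ and sum over $n\le n_*$.

On the left, summation by parts and $\mathbb E[\chi_n\mid\mathscr F_{t_n}]=0$ give

$$\sum_{n\le n_*}\mathbb E\,a_n\cdot(\xi_{n+1}-\xi_n)=\mathbb E\,a_{n_*}\!\cdot H^{1/2}Y(T)+\sum_{n<n_*}\tau_n^{-1}\,\mathbb E\,\chi_n\cdot(\xi_{n+1}-\xi_n).$$

The first term is at least $-p\cdot\mathbb EY(T)$, because $Y(T)\ge0$ almost surely. On the right, orthogonality of the $\chi_k$ gives

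$$\sum_{n\le n_*}(t_{n+1}-t_n)\,\mathbb E|a_n|^2=\sum_{k<n_*}\frac{\tau_{k+1}}{\tau_k^2}\,\mathbb E|\chi_k|^2\le\sum_{k<n_*}\tau_k^{-1}\,\mathbb E|\chi_k|^2.$$

Combining these with Lemma 2.7,

$$\Psi\ge\delta(\kappa-\eta)\big(n_*-\Psi/\beta^2\big)-\varepsilon b^2\delta n_*-O(1),$$

uniformly over feasible solutions. Since $\delta n_*\ge(1-\delta)\log(T/\tau_*)$,

$$\liminf_{T\to\infty}\frac{J_T^--TV(\lambda)}{\log T}\ge\frac{(1-\delta)(\kappa-\eta-\varepsilon b^2)}{1+\delta\kappa/\beta^2}.$$

Let $\varepsilon\to0$, then $\delta\to0$, and finally $\eta\to0$. ∎

## III. Examples of Controlled Processes

Conditions 1.1 and 1.2 are routine for the models below, given continuous data and an action $u_0$. In Examples 3.1–3.4, $Z=\int F$. To check Condition 1.3, it is convenient to establish the following inequality for $f\in\mathscr D$ and $\delta\ge0$:

$$\min_uAf\le\delta\ \text{ and }\ \max_uAf\ge-\delta\ \text{ on }E\quad\Longrightarrow\quad\max f-\min f\le K_0\delta. \tag{19}$$

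Applied to a solution of the discounted equation $\alpha h=\min_u(f+Ah)$, it bounds the oscillation of $h$ by $2K_0\|f\|$, uniformly in $\alpha$. Applied to $h_f-h_{f'}$, with both functions normalized to vanish at a fixed point, it gives the Lipschitz bound with $K=2K_0$.

**Example 3.1: Markov chains.**
Let $E$ be finite and let the rate matrix $Q(u)$ be continuous. Suppose a state $x_0$ is accessible from every state under every feedback $v:E\to U$. By compactness of $U^E$, the mean hitting times of $x_0$ are uniformly bounded. Dynkin's formula, for one feedback with $Af\le\delta$ and another with $Af\ge-\delta$, gives (19). Letting $\alpha\to0$ along a subsequence solves the Bellman equation. Thus Condition 1.3 holds with $\mathscr C=C(E\times U)$.

**Example 3.2: Markov jump processes.**
Let $Af(x,u)=\int[f(y)-f(x)]\,q(x,u,dy)$ on $\mathscr D=C(E)$, with $q$ a weakly continuous finite kernel. Suppose $q(x,u,\cdot)\ge\alpha\pi$ for some $\alpha>0$ and some probability measure $\pi$. Let $A'$ be the generator with kernel $q-\alpha\pi$. The contraction principle solves $\alpha h=\min_u(f+A'h)$, and then $\min_u(f+Ah)=\alpha\pi(h)$. Condition 1.3 holds with $\mathscr C=C(E\times U)$ and $K=1/\alpha$.

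**Example 3.3: Diffusions with jumps and regime switching.**
Let $E=\mathbb T^d\times\{1,\dots,n\}$, $\mathscr D=C^2(E)$ and $A=L_u+J_u$, where

$$L_uf=\tfrac12\operatorname{tr}\big(a(x,u)\nabla^2f\big)+b(x,u)\cdot\nabla f,$$

$$J_uf=\int\big[f(\phi(x,u,y))-f(x)\big]\,\theta(x,u,y)\,\pi(dy).$$

Here $\pi$ is a finite measure and $a$ is uniformly positive definite. The coefficients are bounded, continuous in $(x,u)$ and uniformly Lipschitz in $x$. The jump rate from each regime to each other regime is bounded away from zero. Let $\mathscr C$ consist of the continuous functions that are uniformly Lipschitz in $x$, and assume $c,F_i\in\mathscr C$. Let $\bar\theta$ bound the total jump rate.

To prove (19), let $v$ be either $f-\min f$ or $\max f-f$. At each point some action has $Av\le\delta$, and hence $L_uv-\bar\theta v\le\delta$. Evaluating $Av\le\delta$ at a zero of $v$ shows that $\min v\le C\delta$ in every regime. The weak Harnack inequality [10, Theorem 9.22] then gives $\|v\|_{L^\epsilon(E)}\le C\delta$ for some $\epsilon>0$. The two choices of $v$ add up to $\max f-\min f$, so (19) follows.

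For solvability, map a Hölder function $h$ to the classical solution $\tilde h$ of

$$(\alpha+\bar\theta)\tilde h=\min_u\{f+L_u\tilde h+(J_u+\bar\theta)h\},$$

which exists by [22]. This map is a contraction in the supremum norm. For small $\gamma>0$, its iterates are bounded in $C^\gamma$ by [10, Corollary 9.24], and then in $C^{2,\gamma}$ by [22]. Their limit solves the discounted equation. The same estimates and (19) allow $\alpha\to0$, as in [2]. Thus Theorem 2.5 applies with the control acting on the drift, the diffusion matrix and the jumps.

**Example 3.4: Quadratic control cost.**
On $\mathbb T^d$ let $dX=v\,dt+dW$, with actions $(v,j)$, $|v|\le\bar v$ and $j\in\{0,1\}$. Put

$$c=\tfrac12|v|^2+c_0(x)+\bar c\,(1-j),\qquad F=jF_0(x).$$

Here $c_0$ and $F_0\ge0$ are smooth, and $1$ and the components of $F_0$ are linearly independent. Fix $p\in(0,\infty)^m$ and take $\bar v$ and $\bar c$ large. For prices near $p$, the Bellman equation is

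$$\tfrac12\Delta h-\tfrac12|\nabla h|^2+c_0+p\cdot F_0=g_p.$$

This is a principal eigenvalue problem for $\exp(-h)$, so its solution is smooth in $p$. At $\lambda=\nabla_pg_p$ the optimal measure $\mu$ is unique.

Differentiating once in a direction $e$ shows that $G=\partial_eh_p$ solves $AG+e\cdot(F-\lambda)=0$ $\mu$-a.e. Differentiating again and integrating gives $\partial_e^2g_p=-\mu(|\nabla G|^2)=-e^\top\Sigma(\mu)e$. Hence $H=\Sigma(\mu)^{-1}$, and

$$\kappa=m/2,$$

whatever $c_0$ and $F_0$ may be. This is the counterpart of the factor $T^{-1/2}$ per constraint in sharp large deviation estimates of Bahadur–Rao type [3].

**Example 3.5: Network pricing.**
Let $E$ be a single point, so that Condition 1.3 is trivial. The action is a vector $v$ of Poisson sales rates in a compact convex set containing $0$. A sale of product $j$ consumes the $j$th column of a nonnegative matrix $B$ of rank $m$. The cost $c(v)$ is minus the revenue rate and is strictly convex.

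Suppose that all constraints are priced, that the optimizer $v^*$ of (4) is interior, and that $c$ is $C^2$ near $v^*$ with positive definite Hessian. Then Condition 2.2 holds, $H$ is nonsingular, and

$$\kappa=\tfrac12\operatorname{tr}\Big[\big(B\,\nabla^2c(v^*)^{-1}B^\top\big)^{-1}B\operatorname{diag}(v^*)B^\top\Big].$$

This is the exact coefficient, in the Poisson model, of the logarithmic loss studied in [14] and [23].

As a check, take one product with $B=1$, revenue $v\log(a/v)$ and $\lambda<a/\mathrm e$. The formula gives $\kappa=\frac12$. For integer $\lambda T$, Gallego and van Ryzin [9] found the optimal revenue to be $\log\sum_{i\le\lambda T}(aT/\mathrm e)^i/i!$. By Stirling's formula this is $\lambda T\log(a/\lambda)-\frac12\log T+O(1)$.

**Example 3.6: A singular Hessian.**
Let $E$ be a single point, with actions $(v,\theta)\in[0,2]\times[0,1]$ and cost $c=(2-v)^2-\theta$. The first resource is consumed continuously at rate $\theta v$ and in unit jumps at rate $(1-\theta)v$. The second is consumed continuously at rate $\theta$. For $\lambda\in(0,2)\times(0,1)$,

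$$V(\lambda)=(2-\lambda_1)^2-\lambda_2,\qquad H=\operatorname{diag}(2,0),\qquad\kappa=\lambda_1(1-\lambda_2)>0.$$

Use the action $(\lambda_1,0)$ until time $(1-\lambda_2)T$, and let $y$ be the surplus of the first resource at that time. Then use $(\lambda_1+y/(\lambda_2T),1)$. Switch to $u_0=(0,0)$ on the exponentially unlikely event that this plan threatens a budget or leaves the action set. The excess cost is $\mathbb Ey^2/(\lambda_2T)+o(1)=O(1)$.

So (12) fails on an open set of budgets. Along a flat direction of $V$, the controller can save its least noisy actions for the end of the period.

## IV. Concluding Remarks

For uniformly ergodic models on compact spaces with an action of zero consumption, we have bounded the cost of enforcing budgets almost surely by $(\kappa+o(1))\log T$ per period, at almost every budget. The bound is exact when the Hessian in the priced constraints is nonsingular or zero. In that case strict step controls and relaxed controls have the same value through the logarithmic term, with no convexity condition. Optimal measures that the linear program cannot distinguish are ranked at this order by $\operatorname{tr}(H\Sigma(\mu))$.

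Two cases are not settled here. When $H$ is singular and nonzero, we obtain only (11), and Example 3.6 shows that the true coefficient can be smaller than $\kappa$. The noncompact state spaces allowed in [8] would require weighted versions of Condition 1.3 and of the estimate (16).
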